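# Polyhedral Rigidity of W-Type Regularized Hashing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashing networks are trained with two competing regularizers. A W-type penalty pushes the outputs toward $\pm1$, while weight decay limits how fast they can pass from one value to the other. The stationarity guarantee of DualHash holds up to the quantization error, so it is natural to ask which codes survive when this error is driven to zero. In this paper, we study the question for ReLU networks with one hidden layer of arbitrary width and features uniformly distributed on a convex domain in $\mathbb R^p$. A quantization error $\varepsilon$ requires a weight cost of order at least $\varepsilon^{-1}$. We prove that every code reached at this cost has its interface in countably many hyperplanes, with a sharp lower bound in terms of the square roots of the facet areas. Conversely, every polyhedron is reached at this cost, with no logarithmic loss. For $p\le3$, we characterize the attainable convex cells and show that encoding a ball with code error $\eta$ costs $\Theta(\varepsilon^{-1}\eta^{-(p-1)/2})$. For bounded outputs, the exponent of $\eta^{-1}$ grows linearly in $p$. Finally, when the two regularizers are balanced, minimizers of the sampled hashing objective have only countably polyhedral limits, whatever the shape of the classes.

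**Keywords:** deep hashing, W-type regularizer, quantization error, weight decay, sharp-interface limit, Barron norm.

**MSC codes:** 49J45, 41A30, 68T07, 68P20

## 1 Introduction

A hashing network maps an image feature to a real vector whose signs are stored as a binary code. Each bit thus cuts the feature space into two cells. To reduce the loss caused by taking signs, many methods penalize the outputs by a W-type regularizer such as $z\mapsto\||z|-\mathbf 1\|_1$ [7, 20]. With weight decay, training on $n$ samples takes the form

$$\min_x\ J_0(x):=\widehat{\mathcal L}_n(\mathcal D(\cdot;x))+\frac\mu2\|x\|^2+\lambda Q_1(x),\tag{P0}$$

where $\mathcal D$ is the network, $\widehat{\mathcal L}_n$ is a similarity loss, and $Q_1$ is the quantization error summed over the samples.

Li, Wang, and Cui [6] proposed the DualHash algorithms for Problem (P0). Their output is near-stationary up to a structural error controlled by $\lambda Q_1$, so the guarantee is strongest for nearly binary outputs. However, a continuous network must cross $(-1,1)$ wherever a bit changes. When the features fill a connected region, the crossing layer must be thin, and weight decay charges for this.

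The competition resembles the Modica–Mortola model of phase transitions [8, 9], in which a double-well potential is balanced against the Dirichlet energy. There the limit energy is the perimeter, and every smooth interface is admissible. We show that the weight decay of a one-hidden-layer network leads to a different limit, which admits corners and excludes curvature.

### 1.1 Contributions

Let $R(u)$ be the least weight cost of a network output $u$, and let $Q(u)$ be its population quantization error. Balancing the two regularizers amounts to keeping $R(u)Q(u)$ bounded. The first question is therefore the following.

> **(RQ1)** *Which binary codes are limits of networks with $Q(u)\to0$ and $R(u)Q(u)$ bounded?*

Theorem 3.1 shows that the interface of every such code lies in countably many hyperplanes. If $A_1,A_2,\dots$ are its areas in these hyperplanes, then

$$\liminf R(u)Q(u)\ \ge\ 2\Big(\sum_j\sqrt{A_j}\Big)^2 ,$$

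and the constant $2$ is optimal. The theorem covers every W-type regularizer, dimension, and width. Theorem 3.2 shows that every polyhedron is such a limit. For convex cells in dimensions two and three, finiteness of $\sum_j\sqrt{A_j}$ is necessary and sufficient (Corollary 3.3).

Semantic classes need not be polyhedral, which leads to the second question.

> **(RQ2)** *What does a curved class cost, and what do minimizers of Problem (P0) return for it?*

Theorem 4.1 gives the bounds for a ball listed in Table 1.1. Theorem 5.1 transfers the rigidity to Problem (P0), where the governing parameter is $\tau=n\lambda\mu$. For a ball-shaped class and $p\le3$, the learned bit remains wrong on a set of volume $\Theta(\tau^{2/(p+3)})$ as $n\to\infty$ (Corollary 5.2).

**Table 1.1.** Weight cost of one bit with quantization error $\varepsilon$ and code error $\eta\ge\varepsilon$, both small.

| Cell | Lower bound | Upper bound |
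|---|---|---|
| Polyhedron, any $p$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| Ball, $p\in\{2,3\}$ | $\varepsilon^{-1}\eta^{-(p-1)/2}$ | $\varepsilon^{-1}\eta^{-(p-1)/2}$ |
| Ball, $p\ge4$, bounded outputs | $\varepsilon^{-1}\eta^{-\max\{1,(p-1)/10\}}$ | $\varepsilon^{-1}\eta^{-(p-1)/2}$ |

The results concern a hashing head with one hidden layer and a linear hash layer, acting on fixed features. A second hidden layer removes the rigidity (Remark 4.1).

### 1.2 Related Work

**W-Type Regularization.** Penalties of this type were used for hashing in [7, 20] and axiomatized in [6]. The analysis in [6] concerns a fixed sample and a smooth bounded network, and leaves the quantization error as a term in the bound. We study the size of that term and its effect on the codes, independently of the training algorithm.

**Function Spaces of Shallow Networks.** Weight decay in a one-hidden-layer ReLU network is equivalent to a variation, or Barron, seminorm [2, 10]. It was characterized in one dimension by Savarese et al. [16] and in general by Ongie et al. [11]. The closest results to Theorem 3.1 concern the singularities of a *fixed* function of finite cost. E and Wojtowytsch [5] proved that its singular set lies in countably many affine subspaces. Rezaei and Wojtowytsch [14] used such structure to obtain energy gaps between Barron and Lipschitz functions.

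We borrow from [5] the idea of examining the mass of the neurons whose hyperplanes pass through a point. These structure theorems do not apply to our limit, because the costs diverge, the limit is discontinuous, and the normalized networks $u/R(u)$ tend to zero. The outcome also differs: generic compactly supported piecewise linear functions have infinite cost [11], whereas all polyhedra have finite limit cost here.

**Depth Separation.** Safran and Shamir [15] proved width lower bounds for ball indicators, and Parkinson et al. [12] proved norm lower bounds for an oscillatory target. Both involve a single approximation error. In Theorem 4.1 the transition may be arbitrarily sharper than the accuracy of its location, and the costs of sharpness and curvature multiply.

**Notations.** We write $|A|$ for Lebesgue measure and $\mathcal H$ for $(p-1)$-dimensional Hausdorff measure. We set $\chi_E:=2\cdot1_E-1$ and $\operatorname{sgn}0:=1$, and $\operatorname{clip}$ is the projection onto $[-1,1]$. Unspecified constants $c,C>0$ may change from line to line and never depend on the width. The constant $C_p$ depends only on $p$.

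## 2 Problem Formulation and Preliminaries

### 2.1 Preliminaries

Throughout, $p\ge2$, the set $\Omega\subset\mathbb R^p$ is bounded, open, and convex with $|\Omega|=1$, and $\rho:=\sup_{a\in\Omega}\|a\|$. A *code* is a measurable function $\chi:\Omega\to\{-1,1\}$. If $\chi\in BV(\Omega)$, its *interface* $\Gamma_\chi\subset\Omega$ is its jump set, and $|D\chi|=2\mathcal H|_{\Gamma_\chi}$ [1].

**Definition 2.1.** A code $\chi\in BV(\Omega)$ is *countably polyhedral* if $\Gamma_\chi$ lies in countably many hyperplanes up to an $\mathcal H$-null set. In this case,

$$\mathcal S(\chi):=\sum_{\Pi}\mathcal H(\Gamma_\chi\cap\Pi)^{1/2},$$

where $\Pi$ ranges over all hyperplanes. For every other code, $\mathcal S(\chi):=\infty$.

In particular, $\mathcal S(\chi)=0$ if and only if $\chi$ is constant.

A *polyhedron* $P$ is a finite union of $p$-dimensional convex polytopes. We set

$$\mathcal T(P):=\inf\sum_T\mathcal H(T)^{1/2}.$$

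The infimum is over partitions of $\partial P$, up to a null set, into finitely many $(p-1)$-simplices $T$ on each of which the outer normal is constant.

### 2.2 W-Type Regularizers and Weight Cost

Of the conditions that define a W-type regularizer $\phi:\mathbb R\to[0,\infty)$ in [6], we need only the first two:

- **(W1)** $\phi$ is continuous and even, with zero set $\{-1,1\}$.
- **(W2)** The restriction of $\phi$ to $[1,\infty)$ is convex.

For $u:\Omega\to\mathbb R$, define

$$h(u):=\int_\Omega\phi(u),\qquad Q(u):=\int_\Omega\big||u|-1\big|,\qquad c_\phi:=\int_{-1}^1\phi .$$

The $\ell_1$ W-regularizer $\phi(t)=||t|-1|$ gives $h=Q$ and $c_\phi=1$.

A *network* is a function on $\overline\Omega$ of the form

$$u(a)=v_0+\sum_{l=1}^m v_l\,(w_l^\top a+b_l)_+\tag{2.1}$$

with $m$ finite but arbitrary. Its *weight cost* is $R(u):=\inf\sum_{l\ge1}|v_l|\|w_l\|$, taken over all representations (2.1). Every network is $R(u)$-Lipschitz.

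The infimum is unchanged if we use only *normalized* representations, in which $\|w_l\|=1$ and $|b_l|\le\rho$. Indeed, after rescaling, a unit with $b_l<-\rho$ vanishes, and the excess of a bias over $\rho$ can be moved into $v_0$.

### 2.3 Hashing Model and Basic Assumptions

The $d$-bit model $\mathcal D(\cdot;x)$ is (2.1) with $v_0,v_l\in\mathbb R^d$. The vector $x$ collects all parameters, including biases. Problem (P0) is minimized over all widths.

**Assumption 2.1.** The features $a_1,a_2,\dots$ are independent and uniform on $\Omega$. Similarities are given by a symmetric measurable function $s:\Omega^2\to\{0,1\}$.

As in [6], we use the pairwise cross-entropy $\ell(s,t):=\log(1+e^{\kappa t/2})-\kappa st/2\ge0$ with $\kappa>0$, and

$$\widehat{\mathcal L}_n(u):=\frac1{n(n-1)}\sum_{i\ne i'}\ell\big(s(a_i,a_{i'}),\langle u(a_i),u(a_{i'})\rangle\big),\qquad Q_1(x):=\sum_{i=1}^n\sum_{j=1}^d\big||\mathcal D_j(a_i;x)|-1\big| .$$

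The population loss is $\mathcal L(u):=\mathbb E\,\widehat{\mathcal L}_n(u)$. The next lemma is the usual rescaling argument [10].

**Lemma 2.1.** *For every $x$ and $j$, we have $R(\mathcal D_j(\cdot;x))\le\frac12\|x\|^2$. Conversely, any networks $u_1,\dots,u_d$ are the outputs of a model with $\|x\|^2\le C\sum_j(R(u_j)+\|u_j\|_{L^1})$.*

*Proof.* The first claim is the arithmetic–geometric mean inequality. For the second, take a normalized representation of $u_j$ with $\sum_{l\ge1}|v_l|\le2R(u_j)$. Then $|v_0|\le\|u_j\|_{L^1}+4\rho R(u_j)$. Realize $v_0$ by a unit with $w=0$ and $b=1$. Use separate units for the different outputs, and rescale each unit so that $|v_l|=\|(w_l,b_l)\|$. ∎

## 3 Sharp-Interface Limit and Polyhedral Codes

### 3.1 Rigidity of Limit Codes

The proof of the following theorem is in Appendix A.

**Theorem 3.1 (Polyhedral rigidity).** *Let $\phi$ satisfy (W1)–(W2), and let $u_k$ be networks with $h(u_k)\to0$ and $\sup_kR(u_k)h(u_k)<\infty$.*

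*(a) The sequence is precompact in $L^1(\Omega)$.*

*(b) If $u_k\to\chi$ in $L^1(\Omega)$, then $\chi$ is a countably polyhedral code, and*

$$2c_\phi\,\mathcal S(\chi)^2\le\liminf_k R(u_k)h(u_k).\tag{3.1}$$

*Moreover, equality in (3.1) is attained by some sequence whenever $\Gamma_\chi$ consists of finitely many hyperplane sections of $\Omega$ with disjoint closures.*

The square root penalizes the use of many hyperplanes. An interface of area $A$ that is divided equally among $N$ hyperplanes has $\mathcal S^2=NA$.

**Remark 3.1.** The experiments in [6] use the ELU activation, which satisfies $\mathrm{ELU}(t)=-1+\int_{-\infty}^0e^s(t-s)_+\,ds$. A one-hidden-layer ELU network is therefore a uniform limit of ReLU networks with the same value of $\sum_l|v_l|\|w_l\|$. Hence (a) and (b) also hold for ELU networks.

### 3.2 Attainability of Polyhedral Codes

Mollifying a corner at a single scale produces a logarithmic term in the natural cost estimate. We avoid it by letting the transition layer widen toward the edges of each facet. Appendix B contains the construction.

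**Theorem 3.2.** *For every polyhedron $P$ and every $\varepsilon>0$, there is a network $u$ with*

$$Q(u)\le\|u-\chi_P\|_{L^1(\Omega)}\le\varepsilon,\qquad R(u)\le C_p\,\mathcal T(P)^2/\varepsilon .$$

*If $P$ is convex, one can also require $|u|\le4$.*

Define the *binarization cost* of a code by

$$\mathcal B(\chi):=\inf\Big\{\liminf_kR(u_k)Q(u_k):\ u_k\to\chi\text{ in }L^1(\Omega)\Big\}.$$

The two theorems give $\mathcal B\ge2\mathcal S^2$ and $\mathcal B(\chi_P)\le C_p\mathcal T(P)^2$. For convex cells in low dimension these bounds match, even with infinitely many facets; see Appendix B.3.

**Corollary 3.3.** *Let $p\in\{2,3\}$, and let $K\subset\Omega$ be compact and convex with nonempty interior. Then*

$$2\,\mathcal S(\chi_K)^2\le\mathcal B(\chi_K)\le C_p\,\mathcal S(\chi_K)^2 .$$

*Thus $\mathcal B(\chi_K)<\infty$ if and only if the facets of $K$ cover $\partial K$ up to a null set and the square roots of their areas are summable.*

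## 4 Complexity Analysis of Curved Cells

By Theorem 3.1, a ball has infinite binarization cost. We now quantify the divergence. Fix a closed ball $E\subset\Omega$ and $M\in[4,\infty]$, and let

$$\mathcal R_M(\varepsilon,\eta):=\inf\big\{R(u):\ |u|\le M,\ \ Q(u)\le\varepsilon,\ \ |\{\operatorname{sgn}u\ne\chi_E\}|\le\eta\big\}.$$

**Theorem 4.1.** *There are $c,C,\eta_0>0$, depending only on $\Omega$, $E$, and $M$, such that for all $0<\varepsilon\le\eta\le\eta_0$:*

*(a) $\mathcal R_M(\varepsilon,\eta)\le C\varepsilon^{-1}\eta^{-(p-1)/2}$;*

*(b) $\mathcal R_M(\varepsilon,\eta)\ge c\,\varepsilon^{-1}\eta^{-\min\{p-1,2\}/2}$;*

*(c) if $M<\infty$, then $\mathcal R_M(\varepsilon,\eta)\ge c\,\varepsilon^{-1}\eta^{-(p-1)/10}$.*

Parts (a) and (b) match for $p\le3$. The difficulty in the lower bounds is that the interface of $u$ is unknown at scale $\varepsilon$. For (c), we use a polynomial identity that recovers the first differences of a binary function from its second differences. The proof is in Appendix C.

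**Remark 4.1.** Write $E=\{g_0\ge0\}$ with $g_0(a)=r_E^2-\|a-a_E\|^2$. Lemma B.1, applied after a smooth cutoff, gives a network $g$ with $|g-g_0|\le\varepsilon$ and $R(g)\le C$. The function $\operatorname{clip}(g/\varepsilon)$ has two hidden layers and path norm $O(\varepsilon^{-1})$, and it equals $\chi_E$ outside a set of volume $O(\varepsilon)$. One more layer, or a saturating output, therefore removes the factor involving $\eta$.

## 5 Guarantees for Problem (P0)

We choose the parameters so that

$$\mu_n\to0,\qquad n\mu_n^4/\log n\to\infty,\qquad n\lambda_n\mu_n=\tau\in(0,\infty).\tag{5.1}$$

The second condition lets the sample resolve the transition layers, and the third balances the two regularizers. The proofs for this section are in Appendix D.

**Theorem 5.1.** *Under Assumption 2.1 and (5.1), the following hold almost surely.*

*(a) If $J_0(x_n)$ is bounded, then $\mathcal D(\cdot;x_n)$ is precompact in $L^1$. Along any subsequence converging to $\chi=(\chi_1,\dots,\chi_d)$, each $\chi_j$ is a countably polyhedral code, and*

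$$\mathcal L(\chi)+2\sqrt{2\tau}\,\max_j\mathcal S(\chi_j)\le\liminf_n J_0(x_n).$$

*(b) For all polyhedra $P_1,\dots,P_d$,*

$$\limsup_n\ \inf_xJ_0(x)\le\mathcal L(\chi_{P_1},\dots,\chi_{P_d})+C\sqrt\tau\sum_j\mathcal T(P_j).$$

We call $x_n$ *near-minimizers* if $J_0(x_n)-\inf J_0\to0$. By (b), part (a) applies to them. Since polyhedra are dense among measurable sets, the loss of their limits approaches the best loss of any binary code as $\tau\to0$. For fixed $\tau$, however, a curved class is never recovered.

**Corollary 5.2.** *In the setting of Theorem 5.1, let $d=1$, let $E\subset\Omega$ be a closed ball, and let $s(a,a')=1$ exactly when $\chi_E(a)=\chi_E(a')$. Let $\tau$ be sufficiently small. Almost surely, for every limit $\chi$ of near-minimizers, the error $\eta:=\min_\pm|\{\chi\ne\pm\chi_E\}|$ satisfies*

$$0<\eta\le C\tau^{2/(p+3)} .$$

*If $p\le3$, then also $\eta\ge c\,\tau^{2/(p+3)}$. The constants do not depend on $\tau$.*

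**Remark 5.1.** The proof of Theorem 5.1(a) also gives

$$\liminf_n\ \tfrac{\mu_n}2\|x_n\|^2\cdot\lambda_nQ_1(x_n)\ge2\tau\max_j\mathcal S(\chi_j)^2 .$$

The first factor is bounded. Hence $\lambda Q_1$, the quantity that controls the structural error in [6], stays away from zero in this model unless every limit bit is constant.

## 6 Conclusion

For networks with one hidden layer, balancing a W-type regularizer against weight decay selects countably polyhedral hash cells. We proved a lower bound with an optimal constant, constructed networks of optimal order for all polyhedra, and quantified the cost of a curved class. Two points remain open. We have not determined the exact value of $\mathcal B$ for codes with corners, and the exponents in Theorem 4.1 do not match for $p\ge4$.

# Appendix

## A Proof of Theorem 3.1

### A.1 Compactness

We adapt the change of variables in [8]. Let $\Phi(t):=\int_0^{\operatorname{clip}(t)}\phi$. Then

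$$\int_\Omega\|\nabla\Phi(u_k)\|\le\int_\Omega\phi(u_k)\|\nabla u_k\|\le R(u_k)h(u_k).$$

Hence $\Phi(u_k)$ is bounded in $BV(\Omega)$, and a subsequence converges almost everywhere. Since $\Phi$ is strictly increasing on $[-1,1]$, the functions $\operatorname{clip}(u_k)$ converge almost everywhere and in $L^1$ to some $\chi$.

The inequality $\phi\circ\operatorname{clip}\le\phi$ gives $h(\chi)=0$, so $\chi$ is a code. Also $\Phi(\chi)=c_\phi\chi/2$, so $\chi\in BV(\Omega)$. Finally, (W2) gives

$$(|t|-1)_+\le\delta+\frac{\delta}{\phi(1+\delta)}\,\phi(t)\qquad\text{for every }\delta>0 .$$

Thus $u_k-\operatorname{clip}(u_k)\to0$ in $L^1$. This proves (a) and shows that every limit is a code in $BV(\Omega)$.

### A.2 A Local Estimate

Suppose that $u_k\to\chi$. We may assume that $\chi$ is not constant. Then $R(u_k)\to\infty$, since otherwise $\chi$ would be Lipschitz. Choose normalized representations with $R_k:=\sum_{l\ge1}|v_l|\le(1+1/k)R(u_k)$, and define

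$$\nu_k:=\frac1{R_k}\sum_{l\ge1}|v_l|\,\delta_{(w_l,b_l)},\qquad \pi_k:=R_k\,\phi(u_k)\,da .$$

These measures live on the compact sets $\mathbb S^{p-1}\times[-\rho,\rho]$ and $\overline\Omega$. Pass to a subsequence that realizes the lower limit in (3.1) and along which $\nu_k\to\nu$ and $\pi_k\to\pi$ weakly. Then $\nu$ is a probability measure, and $\pi(\overline\Omega)$ equals the right side of (3.1).

Write $\Pi_{w,b}:=\{a:w^\top a+b=0\}$, and set

$$\sigma:=\mathcal H|_{\Gamma_\chi},\qquad\theta(a):=\nu\{(w,b):a\in\Pi_{w,b}\}.$$

**Lemma A.1.** *As measures on $\Omega$, we have $2c_\phi\,\sigma\le\theta\,\pi$.*

*Proof.* The functions $g_k:=u_k/R_k$ are $1$-Lipschitz and tend to zero in $L^1$, hence uniformly. Fix $a$ and $r$ with $\overline B_{2r}(a)\subset\Omega$, and let $Z_r:=\{(w,b):|w^\top a+b|\le2r\}$.

Take $z\in B_r(a)$ on none of the hyperplanes of $u_k$, and take a unit vector $e$. The function $\psi(t):=g_k(z+te)$ is piecewise affine on $[-r,r]$. Each unit creates at most one jump of $\psi'$. This jump has size at most $|v_l|/R_k$ and occurs only if $(w_l,b_l)\in Z_r$. The total variation of $\psi'$ is therefore at most $\nu_k(Z_r)$.

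On each of $[-r,0]$ and $[0,r]$, the mean of $\psi'$ has modulus at most $2\|g_k\|_\infty/r$. Comparing $\psi'(0)$ with both means and adding gives

$$2|\psi'(0)|\le\nu_k(Z_r)+4\|g_k\|_\infty/r .$$

Since $Z_r$ is closed, it follows that $\limsup_k\|\nabla g_k\|_{L^\infty(B_r(a))}\le\nu(Z_r)/2$. Lower semicontinuity of the total variation now yields

$$c_\phi\,\sigma(B_r(a))=|D\Phi(\chi)|(B_r(a))\le\liminf_k\int_{B_r(a)}\|\nabla g_k\|\,d\pi_k\le\tfrac12\nu(Z_r)\,\pi(\overline B_r(a)).$$

Letting the radius decrease to $r$ gives the same bound with the closed ball on the left. As $r\to0$, we have $\nu(Z_r)\to\theta(a)$. By the Besicovitch differentiation theorem [1, Theorem 2.22], $\sigma$ is absolutely continuous with respect to $\pi$, with density at most $\theta/(2c_\phi)$. ∎

### A.3 Flatness and the Lower Bound

The measure $\sigma$ is finite, and distinct hyperplanes meet in $\sigma$-null sets. Hence only countably many hyperplanes $\Pi_1,\Pi_2,\dots$ have $A_j:=\sigma(\Pi_j)>0$. For every Borel set $Y\subset\Omega$, Fubini's theorem gives

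$$\int_Y\theta\,d\sigma=\int\sigma(Y\cap\Pi_{w,b})\,d\nu(w,b).\tag{A.1}$$

For $Y=\Omega\setminus\bigcup_j\Pi_j$, the right side vanishes, so $\theta=0$ holds $\sigma$-almost everywhere on $Y$. Lemma A.1 gives $\sigma(\{\theta=0\})=0$. Therefore $\sigma(Y)=0$, and $\chi$ is countably polyhedral.

Let $m_j:=\nu\{(w,b):\Pi_{w,b}=\Pi_j\}$, so that $\sum_jm_j\le1$. On $\Pi_j$ we have $\theta\ge m_j$, while (A.1) gives $\int_{\Pi_j}\theta\,d\sigma=m_jA_j$. Hence the disjoint sets

$$Y_j:=\{a\in\Omega\cap\Pi_j:\theta(a)=m_j\}\setminus\bigcup_{i\ne j}\Pi_i$$

satisfy $\sigma(Y_j)=A_j$. By Lemma A.1, $2c_\phi A_j\le m_j\pi(Y_j)$. The Cauchy–Schwarz inequality gives

$$\sqrt{2c_\phi}\sum_j\sqrt{A_j}\le\sum_j\sqrt{m_j\pi(Y_j)}\le\pi(\overline\Omega)^{1/2},$$

which is (3.1).

For the equality statement, orient the finitely many sections so that $\chi=v_0+\sum_j\operatorname{sgn}(w_j^\top a+b_j)$ with $\|w_j\|=1$. Take

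$$u_k:=v_0+\sum_j\operatorname{clip}\big(k\sqrt{A_j}\,(w_j^\top a+b_j)\big).$$

Each summand uses two units, so $R(u_k)\le2k\mathcal S(\chi)$. For large $k$ the transition layers are disjoint in $\Omega$. Continuity of the areas of parallel sections then gives $h(u_k)=(1+o(1))c_\phi\mathcal S(\chi)/k$. ∎

## B Proofs of the Attainability Results

### B.1 Auxiliary Lemmas

For $f\in C(\overline\Omega)$, let $\overline R(f)$ be the infimum of $\liminf_k R(u_k)$ over networks converging uniformly to $f$. This functional is subadditive, absolutely homogeneous, and lower semicontinuous under uniform convergence. In B.1 and B.2, all constants depend only on $p$.

The first lemma is a version of the estimates for smooth functions in [11].

**Lemma B.1.** *If $\Theta\in C^{p+3}(\mathbb R^p)$ is supported in $[-1,1]^p$, then $\overline R(\Theta(A\,\cdot+z))\le C\|A\|_{\mathrm{op}}\|\Theta\|_{C^{p+3}}$ for every $p\times p$ matrix $A$ and every $z\in\mathbb R^p$.*

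*Proof.* Assume $\|\Theta\|_{C^{p+3}}=1$. Fourier inversion in polar coordinates gives

$$\Theta(a)=\int_{\mathbb S^{p-1}}q_w(w^\top a)\,dw,\qquad q_w(t):=\frac1{2(2\pi)^p}\int_{\mathbb R}\widehat\Theta(\xi w)|\xi|^{p-1}e^{i\xi t}\,d\xi .$$

The derivatives of $\widehat\Theta$ of order at most two are bounded by $C(1+\|\cdot\|)^{-p-3}$. Hence $|q_w'|\le C$, and $\xi\mapsto|\xi|^{p+1}\widehat\Theta(\xi w)$ is bounded in $W^{2,1}(\mathbb R)$. The latter gives $|q_w''(t)|\le C/(1+t^2)$. For $|t|\le L$,

$$q_w(t)=q_w(-L)+q_w'(-L)(t+L)_++\int_{-L}^Lq_w''(s)(t-s)_+\,ds .$$

The total mass of the ReLU coefficients is at most $C$, independently of $L$. Substitute $t=w^\top(Aa+z)$ with $L$ large, and discretize the integrals. ∎

**Lemma B.2.** *Let $T$ be a $(p-1)$-simplex in a hyperplane $\Pi$. The indicator of its relative interior is a countable sum of nonzero functions $g\ge0$ on $\Pi$ with $\sum_g\|g\|_{L^1}^{1/2}\le C\mathcal H(T)^{1/2}$. Each $g$ has the form $G\circ L$, where $L:\Pi\to\mathbb R^{p-1}$ is an affine bijection, $G$ is supported in $[0,2]^{p-1}$, and $\|G\|_{C^{p+3}}\le C$.*

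*Proof.* Let $\beta_1,\dots,\beta_p$ be the barycentric coordinates of $T$. Fix a smooth $\psi\ge0$, supported in $[1/2,2]$, with $\sum_{j\ge0}\psi(2^jt)=1$ for $0<t\le1$. Use the nonzero functions among

$$g=\prod_{i=1}^p\psi(2^{j_i}\beta_i),\qquad j_1,\dots,j_p\ge0 .$$

At a point where $g>0$, some $\beta_{i_0}$ is at least $1/p$, so $2^{j_{i_0}}\le2p$. In the coordinates $z_i=2^{j_i}\beta_i$, $i\ne i_0$, we have

$$g=\psi\Big(2^{j_{i_0}}\big(1-\textstyle\sum_{i\ne i_0}2^{-j_i}z_i\big)\Big)\prod_{i\ne i_0}\psi(z_i).$$

This has the required support and derivative bounds. Moreover, $\|g\|_{L^1}\le C\mathcal H(T)2^{-j_1-\dots-j_p}$. Summing the square roots finishes the proof. ∎

Fix a smooth radial probability density $\varphi$ supported in the unit ball. Put $V(a):=a\varphi(a)$, $\varphi_r:=r^{-p}\varphi(\cdot/r)$, and $V_r:=r^{-p}V(\cdot/r)$. For $g$ as in Lemma B.2 and a unit normal $\mathbf n$ of $\Pi$, define

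$$f_{g,r}(a):=\int_\Pi \mathbf n^\top V_r(z-a)\,g(z)\,d\mathcal H(z).$$

**Lemma B.3.** *For every $r>0$,*

$$\|f_{g,r}\|_{L^1}\le\|g\|_{L^1},\qquad\|f_{g,r}\|_\infty\le Cr^{-p}\|g\|_{L^1},\qquad\overline R(f_{g,r})\le Cr^{-2}.$$

*Proof.* The first two bounds follow from $\|V\|_{L^1}\le1$ and $\|V\|_\infty\le C$.

For the third, use the singular value decomposition of $L$. In suitable Euclidean coordinates, $\Pi=\{z_p=0\}$ and $g(z)=\widetilde G(z_1/s_1,\dots,z_{p-1}/s_{p-1})$, where $\widetilde G$ is $G$ composed with an orthogonal map. Let $t_i:=\max\{s_i,r\}$ for $i<p$, and $t_p:=r$. Then $f_{g,r}$ is supported in $\prod_i[-Ct_i,Ct_i]$.

In the convolution, put a derivative in direction $i$ on $g$ if $i<p$ and $s_i\ge r$, and on $V_r$ otherwise. The integral of $\|\partial^\alpha V_r\|$ over any hyperplane is at most $Cr^{-1-|\alpha|}$. Therefore

$$|\partial^\alpha f_{g,r}|\le Cr^{-1}\prod_it_i^{-\alpha_i},\qquad|\alpha|\le p+3 .$$

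Thus $f_{g,r}=r^{-1}\Theta(A\,\cdot+z)$, where $\Theta$ is supported in $[-1,1]^p$, $\|\Theta\|_{C^{p+3}}\le C$, and $\|A\|_{\mathrm{op}}\le1/r$. Apply Lemma B.1. ∎

### B.2 Proof of Theorem 3.2

Choose a partition of $\partial P$ with $\sum_T\mathcal H(T)^{1/2}\le2\mathcal T(P)$. Apply Lemma B.2 to each simplex, with $\mathbf n$ the outer normal. The resulting family satisfies $\sum_g\|g\|_{L^1}^{1/2}\le C\mathcal T(P)$.

Let $a\notin\partial P$. The value $(\varphi_r*1_P)(a)$ equals $1_P(a)$ for small $r$ and tends to zero as $r\to\infty$. Since $\partial_r\varphi_r=-\operatorname{div}V_r$, the divergence theorem gives a multiscale form of Gauss's solid angle formula:

$$1_P(a)=\int_0^\infty\!\!\int_{\partial P}\mathbf n^\top V_r(z-a)\,d\mathcal H(z)\,dr=\sum_g\int_0^\infty f_{g,r}(a)\,dr .$$

The rearrangement is justified by

$$\int_0^\infty\!\!\int_{\partial P}|\mathbf n^\top V_r(z-a)|\,d\mathcal H\,dr=\int_{\partial P}\frac{|\mathbf n^\top(z-a)|}{\mathcal H(\mathbb S^{p-1})\,\|z-a\|^p}\,d\mathcal H(z)<\infty .\tag{B.1}$$

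For $\delta>0$, truncate each term at its own scale:

$$r_g:=\delta\,\|g\|_{L^1}^{-1/2},\qquad f:=\sum_g\int_{r_g}^\infty f_{g,r}\,dr .$$

By Lemma B.3, $\int_{r_g}^\infty\|f_{g,r}\|_\infty\,dr\le C\delta^{1-p}\|g\|_{L^1}^{(p+1)/2}$. These bounds are summable, so the integrals and the series converge uniformly. The same lemma gives

$$\overline R(f)\le C\sum_gr_g^{-1}\le C\mathcal T(P)/\delta,\qquad\|f-1_P\|_{L^1}\le\sum_gr_g\|g\|_{L^1}\le C\delta\,\mathcal T(P).$$

Choose $\delta=c\,\varepsilon/\mathcal T(P)$. By the definition of $\overline R$, a network of cost at most $C\mathcal T(P)^2/\varepsilon$ approximates $2f-1$ uniformly to any accuracy. This proves the first claim.

The right side of (B.1) is the average number of times that a ray from $a$ crosses $\partial P$. If $P$ is convex, this average equals one inside $P$. Outside $P$ it is at most one, because at most half of the rays meet $P$ and almost all of these cross twice. Hence $|f|\le1$, and the approximating network can be chosen with $|u|\le4$. ∎

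### B.3 Proof of Corollary 3.3

Only the upper bound needs proof. We first show that a convex polytope $P$ in dimension $p\le3$ satisfies

$$\mathcal T(P)\le C_p\sum_{F\text{ facet}}\mathcal H(F)^{1/2}.\tag{B.2}$$

For $p=2$, the facets are simplices. For $p=3$, we use a classical estimate for polygons (cf. [13]). By John's theorem, after an area-preserving affine map, a facet of area $A$ has perimeter at most $C\sqrt A$. So does every convex $N$-gon inside it. By averaging, such an $N$-gon has a vertex with exterior angle at most $4\pi/N$ and adjacent sides of length at most $C\sqrt A/N$. This vertex and its two neighbors span a triangle of area at most $CA/N^3$. Removing such triangles one at a time proves (B.2), because $\sum_NN^{-3/2}<\infty$.

Now suppose that $\mathcal S(\chi_K)<\infty$. A hyperplane that meets $\partial K$ in positive measure supports $K$. The surface area measure of $K$ is therefore $\sum_jA_j\delta_{\mathbf n_j}$, where $\sum_j\sqrt{A_j}=\mathcal S(\chi_K)$ and $\sum_jA_j\mathbf n_j=0$. Keep the first $N$ atoms, and add one atom of mass at most $\sum_{j>N}A_j$ to restore a zero barycenter.

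We use Minkowski's theorem [17, Section 8.2]. A finite measure on the sphere with zero barycenter, not supported on a great subsphere, is the surface area measure of a convex body. Up to translation, this body is unique and depends continuously on the measure. It is a polytope if the measure has finite support.

For large $N$ we thus obtain polytopes $P_N\to K$, and (B.2) gives $\mathcal T(P_N)\le C_p(\mathcal S(\chi_K)+o(1))$. Apply Theorem 3.2 to $P_N$ with $\varepsilon=1/N$. ∎

## C Proof of Theorem 4.1

### C.1 Upper Bound

Center the coordinates at the center of $E$, and let $r_E$ be its radius. For small $\delta$, take a maximal $\delta$-separated subset $W$ of the unit sphere in the angular metric. It has at most $C\delta^{-(p-1)}$ points. Let

$$P_\delta:=\{a:w^\top a\le r_E\text{ for all }w\in W\}.$$

By maximality, $\|a\|\cos\delta\le r_E$ on $P_\delta$. Each point of the facet with normal $w$ therefore makes an angle at most $\delta$ with $w$, and adjacent facets have normals at most $2\delta$ apart. Thus each facet has a bounded number of neighbors and can be divided into a bounded number of simplices. The Cauchy–Schwarz inequality gives

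$$|P_\delta\setminus E|\le C\delta^2,\qquad\mathcal T(P_\delta)^2\le C\delta^{-(p-1)}.\tag{C.1}$$

Choose $\delta=c\sqrt\eta$, and apply Theorem 3.2 with accuracy $\varepsilon/2$. The code error is at most $C\delta^2+\varepsilon/2\le\eta$. This proves (a).

### C.2 Lower Bound for Unrestricted Outputs

Choose Euclidean coordinates $(z,y)\in\mathbb R^{p-1}\times\mathbb R$ at a point of $\partial E$. There are a ball $U\subset\mathbb R^{p-1}$ and an interval $I=(-4\delta_0,4\delta_0)$ such that $U\times I\subset\Omega$ and

$$E\cap(U\times I)=\{(z,y)\in U\times I:y\ge\gamma(z)\}.$$

Here $\gamma$ is smooth, with $0\le\gamma\le\delta_0$ and $\nabla^2\gamma\succeq c\,\mathrm{Id}$ on $\overline U$.

Let $u$ be feasible for $\mathcal R_M(\varepsilon,\eta)$. Fix a normalized representation, and write $R:=\sum_{l\ge1}|v_l|$. Each unit is either independent of $y$ or has its kink on the graph $y=y_l(z)$ of an affine function.

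We have $\|u-\chi_E\|_{L^1}\le\varepsilon+2\eta\le3\eta$. Put $\varepsilon':=4\varepsilon/|U|$ and $\eta':=12\eta/|U|$. By Markov's inequality, a set of $z\in U$ of measure at least $|U|/2$ satisfies

$$\int_I\big||u(z,y)|-1\big|\,dy\le\varepsilon',\qquad\int_I|u-\chi_E|(z,y)\,dy\le\eta' .$$

Fix such a $z$, and let $\psi:=u(z,\cdot)$. Every subinterval of $I$ of length $2\eta'$ contains a point where $|\psi-\chi_E|\le1/2$. Hence there are points $y_-<\gamma(z)<y_+$, each at distance between $6\eta'$ and $8\eta'$ from $\gamma(z)$, with $|\psi(y_\pm)\mp1|\le1/2$.

The mean slope of $\psi$ on $[y_-,y_+]$ is at most $3/(12\eta')\le1/(4\varepsilon')$. On the other hand,

$$\frac34\le\int_{y_-}^{y_+}\big||\psi|-1\big|\,\psi'\,dy\le\varepsilon'\max_{[y_-,y_+]}\psi' .$$

So $\psi'$ has total variation at least $1/(2\varepsilon')$ on this interval, and

$$\frac1{2\varepsilon'}\le\sum_l|v_l|\,1\{|\gamma(z)-y_l(z)|\le8\eta'\}.\tag{C.2}$$

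We next bound the measure of $\{z\in U:|\gamma-y_l|\le8\eta'\}$. Let $z_0$ minimize $\gamma-y_l$ on $\overline U$. Along a ray from $z_0$ into $U$, the derivative of $\gamma-y_l$ at distance $t$ is at least $ct$. The set therefore meets the ray in an interval with endpoints $t_1\le t_2$ satisfying $t_2^2-t_1^2\le C\eta$. In polar coordinates, its measure is at most $C\sqrt\eta$ for $p=2$ and at most $C\eta$ for $p\ge3$.

Integrating (C.2) over the chosen $z$ gives $c/\varepsilon\le R\,\eta^{\min\{p-1,2\}/2}$, which is (b).

### C.3 Lower Bound for Bounded Outputs

For a step $t>0$ in the variable $y$, write

$$\Delta f(y):=f(y+t)-f(y),\qquad\Delta^2f(y):=f(y+t)-2f(y)+f(y-t).$$

Define a nonlinear operator $\mathcal P$ by

$$\mathcal P[f]:=\frac{XZ\,(9X^2+29Z-31)}{48},\qquad X:=\Delta^2f(y)-\Delta^2f(y+t),\quad Z:=\Delta^2f(y)\,\Delta^2f(y+t).$$

**Lemma C.1.** *If $e$ takes values in $\{0,1\}$, then $\mathcal P[e]=\Delta e$.*

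*Proof.* Both sides change sign when $e$ is replaced by $1-e$, so assume $e(y)=0$. If $e(y+t)=0$, both second differences lie in $\{0,1\}$, and $XZ=0$. If $e(y+t)=1$, they lie in $\{1,2\}$ and $\{-1,-2\}$, respectively. Then $(X,Z)$ is $(2,-1)$, $(3,-2)$, or $(4,-4)$, and the polynomial equals one in each case. ∎

We test $\mathcal P[(1+u)/2]$ against a curved wave. As in the theory of phases with bounded Fourier–Stieltjes norm [4], the point is that absolutely summable superpositions of plane waves are closed under products.

Keep the setting of C.2. Fix $\xi\in C_c^\infty(U)$ with $\int\xi=1$, and $\zeta\in C_c^\infty((-3\delta_0,3\delta_0))$ with $\zeta=1$ on $[-2\delta_0,2\delta_0]$. For $\omega\ge1$ and $t\le\delta_0/2$, set

$$\Psi(z,y):=\xi(z)\zeta(y)\exp\big(i\omega(y-\gamma(z))\big),\qquad f:=\frac{1+u}2,\qquad e:=\frac{1+\operatorname{sgn}u}2 .$$

*The correlation is large.* We have $|u|\le M$ and $\|f-e\|_{L^1}\le\varepsilon$, and polynomials are Lipschitz on bounded sets. By Lemma C.1,

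$$\Big|\int\Psi\,(\mathcal P[f]-\Delta e)\Big|\le C\varepsilon .$$

Moving the difference onto $\Psi$ gives $|\int\Psi\,\Delta(e-1_E)|\le Ct\omega\eta$. Also $\int\Psi\,\Delta1_E=\int_{-t}^0\exp(i\omega s)\,ds$. Therefore

$$\Big|\frac1t\int\Psi\,\mathcal P[f]-1\Big|\le\frac{C\varepsilon}t+C\omega\eta+\omega t .$$

Take $t=C_1\varepsilon$ with $C_1$ large, and then $\omega=c_1/\eta$ with $c_1$ small. These choices are admissible if $\eta_0$ is small. Since $\varepsilon\le\eta$, they give

$$\Big|\int\Psi\,\mathcal P[f]\Big|\ge t/2 .\tag{C.3}$$

*The correlation is bounded in terms of $Rt$.* Let $\Lambda(s):=(1-|s|)_+$. The second difference of a normalized unit is either zero or $t\Lambda((y-y_l(z))/t)$ times a number in $[0,1]$. Hence $\mathcal P[f]$ is a linear combination of products

$$F=\prod_{j=1}^J\Lambda\big((y-q_j(z))/t\big),\qquad J\in\{3,5\},$$

with affine functions $q_j$. The coefficients have total modulus at most $C((Rt)^3+(Rt)^5)$. Substituting $y=q_1(z)+ts$ gives

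$$\int\Psi F=t\int\Lambda(s)\int\xi\,\exp\big(i\omega(q_1+ts-\gamma)\big)\,\zeta(q_1+ts)\prod_{j\ge2}\Lambda\Big(s+\frac{q_1-q_j}t\Big)\,dz\,ds .$$

Both $\zeta$ and $\Lambda$ have integrable Fourier transforms. For fixed $s$, the inner integrand is thus $\xi\exp(-i\omega\gamma)$ times a superposition of plane waves in $z$ of total mass at most $C$. The graph of $\gamma$ has nonzero Gaussian curvature, so [19, Chapter VIII, Section 3.1] gives

$$\sup_{k\in\mathbb R^{p-1}}\Big|\int\xi(z)\exp\big(i(k^\top z-\omega\gamma(z))\big)\,dz\Big|\le C\omega^{-(p-1)/2}.$$

It follows that $|\int\Psi F|\le Ct\omega^{-(p-1)/2}$. Comparing with (C.3), we obtain $(Rt)^3+(Rt)^5\ge c\,\omega^{(p-1)/2}$. Since $\omega\ge1$, this implies $Rt\ge c\,\omega^{(p-1)/10}$, which is (c). ∎

## D Proofs of the Guarantees for Problem (P0)

### D.1 Uniform Estimates

Let $\widehat{\mathbb E}_n$ denote the sample average, and set $\Lambda_n:=(n/\log n)^{1/4}$. By (5.1), $\Lambda_n\mu_n\to\infty$. Let $\mathcal N_n$ be the set of networks with $R(u)\le\Lambda_n$ and $\|u\|_\infty\le\Lambda_n$.

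This set lies in $C\Lambda_n$ times the absolutely convex hull of the constant $1$ and the normalized units. Its Rademacher complexity is therefore at most $C\Lambda_n/\sqrt n$ [2, 3]. Apply symmetrization, contraction, McDiarmid's inequality with failure probability $n^{-2}$, and the Borel–Cantelli lemma. Almost surely, for all large $n$ and for both $\psi(t)=|t|$ and $\psi(t)=||t|-1|$,

$$\sup_{u\in\mathcal N_n}\Big|\widehat{\mathbb E}_n\psi(u)-\int_\Omega\psi(u)\Big|\le C\Lambda_n\sqrt{\frac{\log n}n}=\frac C{\Lambda_n}=o(\mu_n).\tag{D.1}$$

Fix a countable family $\mathcal G$ of $d$-tuples of networks that is dense in $L^1(\Omega;\mathbb R^d)$. By the strong law for U-statistics [18, Section 5.4], almost surely $\widehat{\mathcal L}_n(g)\to\mathcal L(g)$ for all $g\in\mathcal G$. From now on we work on the event where this and (D.1) hold.

**Lemma D.1.** *Suppose that, along a subsequence, $d$-tuples of networks $u_n$ converge to $\chi$ in $L^1$ and satisfy $R(u_{n,j})=O(1/\mu_n)$. Then $\widehat{\mathcal L}_n(u_n)\to\mathcal L(\chi)$.*

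*Proof.* Fix $g\in\mathcal G$. Every network satisfies $\|u\|_\infty\le\|u\|_{L^1}+2\rho R(u)$. Hence the components of $u_n$, $g$, and $u_n-g$ lie in $\mathcal N_n$ for large $n$. Since $\ell(s,\cdot)$ is $\kappa/2$-Lipschitz,

$$|\widehat{\mathcal L}_n(u_n)-\widehat{\mathcal L}_n(g)|\le\kappa\,\widehat{\mathbb E}_n\|u_n-g\|_1\cdot\widehat{\mathbb E}_n(\|u_n\|_1+\|g\|_1),$$

and the analogous inequality holds for $\mathcal L$. By (D.1),

$$\limsup_n|\widehat{\mathcal L}_n(u_n)-\mathcal L(\chi)|\le C\|\chi-g\|_{L^1}(\|\chi\|_{L^1}+\|g\|_{L^1}).$$

Let $g$ tend to $\chi$. ∎

### D.2 Proof of Theorem 5.1

*Part (a).* Write $u_n:=\mathcal D(\cdot;x_n)$. All three terms of $J_0$ are nonnegative. Lemma 2.1 and (5.1) give

$$R(u_{n,j})=O(1/\mu_n),\qquad\widehat{\mathbb E}_n\big||u_{n,j}|-1\big|=O(\mu_n).$$

In particular, $|u_{n,j}|$ is bounded at some sample point, so $\|u_{n,j}\|_\infty=O(1/\mu_n)$. Thus $u_{n,j}\in\mathcal N_n$ for large $n$, and (D.1) gives $Q(u_{n,j})=O(\mu_n)$. Theorem 3.1 now applies to each bit. Moreover, for every $j$,

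$$\begin{aligned}J_0(x_n)&\ge\widehat{\mathcal L}_n(u_n)+\mu_nR(u_{n,j})+\frac\tau{\mu_n}Q(u_{n,j})-o(1)\\&\ge\widehat{\mathcal L}_n(u_n)+2\sqrt{\tau R(u_{n,j})Q(u_{n,j})}-o(1).\end{aligned}\tag{D.2}$$

Lemma D.1 and (3.1) yield the stated inequality.

*Part (b).* Apply Theorem 3.2 to $P_j$ with $\varepsilon=\mu_n\mathcal T(P_j)/\sqrt\tau$. The resulting networks converge to $\chi_{P_j}$ and satisfy

$$\mu_nR(u_{n,j})+\frac\tau{\mu_n}Q(u_{n,j})\le C\sqrt\tau\,\mathcal T(P_j).$$

They lie in $\mathcal N_n$ for large $n$. Realize them by Lemma 2.1, and use (D.1) and Lemma D.1. ∎

### D.3 Proof of Corollary 5.2

Let $u_n\to\chi$ along a subsequence of near-minimizers. After a change of sign, $\eta=|\{\chi\ne\chi_E\}|\le1/2$. A pair incurs the extra loss $\kappa/2$ exactly when one of its two bits is wrong and the other is right. Hence

$$\mathcal L(\chi)-\mathcal L(\chi_E)=\kappa\eta(1-\eta).$$

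Use Theorem 5.1(b) with the polytope $P_\delta$ of (C.1) and $\delta=\tau^{1/(p+3)}$. Together with (D.2), this gives

$$\frac{\kappa\eta}2+2\Big(\tau\liminf_nR(u_n)Q(u_n)\Big)^{1/2}\le C\delta^2+C\sqrt\tau\,\delta^{-(p-1)/2}\le C\tau^{2/(p+3)}.\tag{D.3}$$

This proves the upper bound. Also $\eta>0$, because $\chi_E$ is not countably polyhedral.

Now let $p\le3$, and let $\tau$ be so small that $2\eta\le\eta_0$. For large $n$, both $Q(u_n)$ and the code error of $u_n$ are less than $2\eta$. Theorem 4.1(b) with $M=\infty$ gives $R(u_n)Q(u_n)\ge c\,\eta^{-(p-1)/2}$. Substituting into (D.3) yields $\sqrt\tau\,\eta^{-(p-1)/4}\le C\tau^{2/(p+3)}$, that is, $\eta\ge c\,\tau^{2/(p+3)}$. ∎
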